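# Which Support Sequences Can the LASSO Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables can leave the LASSO regularization path as well as enter it. This article asks which sequences of supports can arise in this way. For $n\times p$ designs with unit norm columns and $n\le p$, the answer is governed by $H=n^2p\log(2p/n)$. We show that the LASSO produces $2^{\Theta(H)}$ different support sequences. Every sequence of at most $cH/\log q$ entries and exits of $q$ chosen variables, $2\le q\le cn$, is carried out exactly by some LASSO path, and this length is optimal up to a constant factor. The sequence can be stored in the design alone: it appears with probability close to one under Gaussian noise, even for a 1-sparse signal that satisfies the usual support recovery conditions. We also show that the largest possible number of knots is $(p/n)^{(1/2+o(1))n}$ when $n$ and $p/n$ tend to infinity.

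**Index Terms:** Compressive sensing, LASSO, regularization path, non-monotonic support sequences, polytopes.

## I. Introduction

Many model selection techniques choose one support from the sequence that a sparse recovery algorithm generates. Generalized residual ratio thresholding (GRRT), proposed by Kallummil and Kalyani [1], needs this sequence to be increasing. The LASSO sequence need not be, so [1] first aggregates it by order of first entry. The main structural facts about the original sequence recorded in [1] are that it starts from the empty set, changes by one variable at each knot, and never has more than $\min(n,p)$ variables. It is natural to ask what other laws it obeys. We show that, on a subset of the variables, the only further restriction is a limit on how much information the sequence contains, and we determine the order of this limit.

### A. Notations used

$\mathbf X_j$ is column $j$ of $\mathbf X$, and $\mathbf X_{\mathcal S}$ collects the columns indexed by $\mathcal S$. The coherence of $\mathbf X$ is $\max_{i\ne j}|\mathbf X_i^T\mathbf X_j|$. We write $[q]=\{1,\dots,q\}$, $\mathbf 1$ for the all ones vector and $\|\cdot\|$ for the Euclidean norm. Logarithms are to base 2. The letters $c$, $C$ and $n_0$ denote positive absolute constants, and

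$$H(n,p)=n^2p\log(2p/n).$$

### B. Problem statement

We consider the single measurement vector model $\mathbf Y=\mathbf X\mathbf B+\mathbf W$. The design $\mathbf X\in\mathbb R^{n\times p}$ has unit norm columns, $\mathbf B$ has $k_{row}$ nonzero entries, and $\mathbf W\sim\mathcal N(0,\sigma^2\mathbf I_n)$. The LASSO estimate is

$$\hat{\mathbf B}_\lambda=\arg\min_{\mathbf D\in\mathbb R^p}\ \tfrac12\|\mathbf Y-\mathbf X\mathbf D\|^2+\lambda\|\mathbf D\|_1 .$$

A vector $\mathbf D$ is a minimizer if and only if its residual $\mathbf R=\mathbf Y-\mathbf X\mathbf D$ satisfies

$$|\mathbf X_j^T\mathbf R|\le\lambda\ \text{ for all } j,\qquad \mathbf X_j^T\mathbf R=\lambda\,\mathrm{sign}(D_j)\ \text{ if } D_j\ne0. \tag{1}$$

All minimizers have the same residual [3].

Call $(\mathbf X,\mathbf Y)$ *regular* if the minimizer is unique for every $\lambda>0$. The path is then continuous and piecewise affine. Its *support sequence* $\mathcal S^0=\emptyset,\mathcal S^1,\dots,\mathcal S^{N_{knots}}$ lists the supports between consecutive knots as $\lambda$ decreases from $\infty$ to $0$. The *trace* of a sequence of sets on $[q]$ is obtained by intersecting each set with $[q]$ and deleting consecutive repetitions.

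A *walk* on $[q]$ with $N\ge1$ steps is a sequence $\mathcal T=(\mathcal T^0,\dots,\mathcal T^N)$ of subsets of $[q]$ in which $\mathcal T^0=\emptyset$ and consecutive sets differ in exactly one element. There are $q^N$ such walks. We ask which walks are traces of LASSO support sequences, and how many support sequences there are.

### C. Prior art

The piecewise affine structure of the path and a sufficient condition for monotonicity are given in [2]. The closest earlier result is due to Mairal and Yu [4]. They proved that a path has at most $(3^p+1)/2$ segments, and they attained this bound with a square design and a specially chosen response. Random perturbation of the design makes the length polynomial [5]. Sepehri and Harris [6] describe the individual supports available to a fixed design through the faces of a polytope. These works concern the length of a path or its individual supports. We know of no earlier count of LASSO support sequences and no earlier universality theorem for them.

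Similar questions have been studied elsewhere. Cover and Van Campenhout [9] determined the possible rankings of feature subsets in classification. Foniok et al. [10] showed that P-matrix complementarity problems induce $2^{\Theta(p^3)}$ orientations of the $p$-cube. That count concerns whole orientations rather than single paths.

Our proofs borrow several ideas. Long paths on polytopes come from deformed products [8], and rescaling a polytope so that a regularization path follows its shadow is the idea of [7]. Linear programs have long been used to simulate circuits [11]. From the theory of neural networks we take maxout units [12], iterated sawtooth functions [13], bit extraction [14], and the use of shifted grids and stored increments [15].

### D. Contributions of this article

We prove three results.

1. Every walk on $[q]$ with $2\le q\le cn$ and $N\log q\le cH(n,p)$ is the trace of an entire LASSO path, with probability close to one over the noise (Theorem 1).
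2. The number of support sequences is $2^{\Theta(H(n,p))}$, so the length in Theorem 1 has the optimal order (Theorem 2).
3. In the regime $n\ll p$, which the lower bound of [4] does not address, the worst case number of knots has exponent $n/2$ to first order. Gaussian noise attains it (Theorem 3).

### E. Outline of this article

Section II relates support sequences to polytopes. Section III builds a design for a given walk. Section IV counts sequences and knots. Longer proofs are in the appendices.

## II. Support Sequences and Polytopes

### A. Sequences that cannot occur

Even very short walks can fail to be support sequences.

**Lemma 1.** *Let $(\mathbf X,\mathbf Y)$ be regular.*

1. *The values of $\lambda$ at which a given signed support occurs form an interval.*
2. *The columns in any support are linearly independent.*
3. *No variable leaves a support of size two.*

*Proof.* For fixed signs, (1) is a system of linear equations and inequalities in $(\mathbf D,\lambda)$, which gives 1). Let $s$ be the sign vector on the support $\mathcal S$. If $\mathbf X_{\mathcal S}v=0$, then $s^Tv=0$ by (1), so a small move along $v$ preserves optimality. This gives 2). For two active unit columns with inner product $\rho$, their coefficients have derivative $-s/(1+s_1s_2\rho)$ in $\lambda$. Both magnitudes therefore grow as $\lambda$ decreases. ∎

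**Example 1.** Aggregation is illustrated in [1] by sequences beginning $\{1\},\{1,3\},\{3\}$ and $\{1\},\{1,3\},\{1\}$. Neither is a LASSO support sequence. The first violates 3). The second violates 1), since $\mathbf X_1^T\mathbf R$ is continuous and so variable 1 keeps its sign. Theorem 1 will show that both are traces.

### B. Every polytope gives a design

Let $Q=\{x\in\mathbb R^r: a_j^Tx\le1,\ j\in[m]\}$ be bounded, with all $a_j\ne0$. Call $Q$ *nondegenerate* if the normals of the tight constraints are linearly independent at every point of $Q$.

For $w\in\mathbb R^r$, let $x(t)$ be the Euclidean projection of $tw$ onto $Q$. It is continuous and piecewise affine in $t\ge0$. The *tight sequence* of $w$ lists, in order, the sets of constraints that are tight at $x(t)$ on intervals of positive length.

From now on, $\mathbf B$ has ones in its last $k_{row}$ entries and zeros elsewhere. Conditions C1)–C2) of [1] require that, for the true support $\mathcal S$, the matrix $\mathbf X_{\mathcal S}$ has full column rank and $\|\mathbf X_{\mathcal S}^\dagger\mathbf X_j\|_1<1$ for all $j\notin\mathcal S$.

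**Lemma 2.** *Let $Q$ be nondegenerate, $k_{row}\ge1$, $n\ge r+k_{row}$ and $p\ge m+k_{row}$. There is a design $\mathbf X$ with the following properties.*

1. *Write $\mathbf W=\sigma\mathbf W_0$. For almost every $\mathbf W_0$ and all sufficiently small $\sigma>0$, the pair $(\mathbf X,\mathbf Y)$ is regular. Its trace on $[m]$ is the tight sequence of $w$, where $w$ consists of $r$ fixed coordinates of $\mathbf W_0$.*
2. *The coherence is at most $C\sqrt{(\log p)/k_{row}}$. If $k_{row}=1$, then C1)–C2) hold.*

*Proof.* This is proved in Appendix A. ∎

## III. Writing a Walk into the Regularization Path

We first compute the walk by a small piecewise affine network. We then build a polytope on which projection evaluates that network.

### A. Max networks

A *max network* has one real input $\tau$ and *units*

$$u_i=\max_j\ \ell_{ij}(\tau,u_1,\dots,u_{i-1}),\qquad i=1,\dots,d,$$

where the *pieces* $\ell_{ij}$ are affine. A *quantity* is an affine function of $\tau$ and the units. The network *writes* the walk $\mathcal T$ if it has quantities $o_1,\dots,o_q$ such that

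$$\{v:o_v(\tau)\ge\kappa\}=\bigcup_{k:\,|k-\tau|\le1-\kappa}\mathcal T^k\qquad\text{for all }\tau\in[0,N],\ \kappa\in(\tfrac14,\tfrac12). \tag{2}$$

The union of two consecutive sets of a walk is one of those sets. Hence the right side of (2) runs through $\mathcal T^0,\dots,\mathcal T^N$ in order as $\tau$ increases.

**Lemma 3.** *Let $\mu\ge1$ and $2\le q\le g$ be integers, and let $M=4^\mu$. Every walk on $[q]$ with $N<g^3M\mu/(4\log q)$ steps is written by a network with $O(g)$ units, each having at most $M$ pieces.*

*Proof.* The construction is given in Appendix B. ∎

The network has order $g^2M$ adjustable coefficients, and it can read $g\mu$ bits from each. This is the source of $H(n,p)$.

### B. From networks to polytopes

**Lemma 4.** *Suppose that a network with $d$ units and $m$ pieces in total writes a walk $\mathcal T$ on $[q]$, and let $\alpha\in(0,1)$. There is a nondegenerate polytope of dimension $d+q+3$, with $m+2q+5$ constraints, for which the tight sequence of a standard Gaussian vector has trace $\mathcal T$ on $[q]$ with probability at least $1-\alpha$.*

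*Proof.* This is proved in Appendix C. ∎

Each piece becomes a constraint $u_i\ge\ell_{ij}$. The difficulty is that a Gaussian vector pushes every coordinate with a random sign. Two extra coordinates remove this dependence. One converts a push of either sign into an increase of $\tau$. The other converts a push of either sign into downward pressure on all the units.

### C. Universality guarantee

**Theorem 1.** *Let $n\le p$, $1\le k_{row}\le n/2$, $2\le q\le cn$ and $\alpha\in(0,1)$. For every walk $\mathcal T$ on $[q]$ with*

$$N\le c\,H(n,p)/\log q$$

*steps, there is a design $\mathbf X\in\mathbb R^{n\times p}$ with unit norm columns such that*

$$\liminf_{\sigma\to0}\ \mathbb P\big((\mathbf X,\mathbf Y)\text{ is regular and has trace }\mathcal T\text{ on }[q]\big)\ge1-\alpha .$$

*Its coherence is at most $C\sqrt{(\log p)/k_{row}}$. For $k_{row}=1$ it satisfies C1)–C2).*

*Proof.* Lemmas 3 and 4 give a polytope of dimension at most $C_1g$ with at most $C_1gM$ constraints, where $C_1$ is absolute. Take $g=\lfloor n/(8C_1)\rfloor$, and let $M=4^\mu$ be the largest power of 4 not exceeding $4p/n$. Then $C_1g\le n/2$ and $C_1gM\le p/2$, so Lemma 2 applies.

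We also have $M>p/n$ and $\mu\ge\frac14\log(2p/n)$. For small $c$, the assumption $2\le q\le cn$ gives $q\le g$ and $g\ge n/(16C_1)$. Thus $g^3M\mu/4>cH(n,p)$, as Lemma 3 requires. The probability bound follows from Lemmas 2 and 4 by Fatou's lemma. ∎

*Remark 1.* Under C1)–C2) and at high signal to noise ratio (SNR), the true variables enter the path first [1, Theorem 3]. By Theorem 1, these assumptions impose no law on the later entries and exits of a fixed set of null variables once $n$ is large enough. Taking $k_{row}=\lfloor n/2\rfloor$ shows that coherence of order $\sqrt{(\log p)/n}$ does not by itself impose one either.

## IV. Counting Sequences and Knots

### A. Number of support sequences

Let $\mathrm{Seq}(n,p)$ be the number of distinct support sequences of regular pairs with an $n\times p$ design. These are complete sequences on all $p$ variables.

**Theorem 2.** *For $n_0\le n\le p$,*

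$$2^{cH(n,p)}\le\mathrm{Seq}(n,p)\le2^{CH(n,p)} .$$

*Proof.* Apply Theorem 1 with $q=2$ and $N=\lfloor cH(n,p)\rfloor$. All $2^N$ walks are traces, and different traces come from different support sequences. This gives the lower bound after adjusting $c$. The upper bound is proved in Appendix D. ∎

At most a fraction $2^{CH(n,p)}q^{-N}$ of the walks with $N$ steps can therefore be traces. Thus all walks occur when $N\log q\le cH(n,p)$, and almost none occur when $N\log q\ge2CH(n,p)$.

*Remark 2.* If the number of rows is unrestricted, one may take $n=p$, by adding zero rows or restricting to the column space. There are then $2^{\Theta(p^3)}$ support sequences on $p$ variables. The number of variables needed to obtain every $N$ step walk on $[q]$, $q\ge2$, is $\Theta\big(q+(N\log q)^{1/3}\big)$.

### B. Number of knots

Walks with a short description can be much longer than $H(n,p)$.

**Theorem 3.** *Let $n\ge7$, $p\ge2n$ and $\alpha\in(0,1)$.*

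1. *Every regular pair has $N_{knots}\le2(16ep/n)^{n/2}$.*
2. *For $k_{row}=1$ there is a design satisfying C1)–C2) on which a single null variable enters or leaves a total of*
$$\lfloor p/n\rfloor^{\lfloor(n-5)/2\rfloor}$$
*times, with a probability whose lower limit as $\sigma\to0$ is at least $1-\alpha$.*

*Hence the largest number of knots is $(p/n)^{(1/2+o(1))n}$ as $n\to\infty$ and $p/n\to\infty$.*

*Proof.* Both statements are proved in Appendix E. ∎

## V. Conclusions

Up to constant factors, a LASSO support sequence can carry $n^2p\log(2p/n)$ bits and no more. Within that budget, up to $cn$ chosen variables can be made to enter and leave in any order, with Gaussian noise driving the path. These are worst case statements. The designs are finely tuned, as [5] suggests they must be, and we do not bound the SNR they require. We also do not give a test for whether a given complete sequence, with no auxiliary variables, is a LASSO support sequence.

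## Appendix A: Proof of Lemma 2

Write $k=k_{row}$. By appending constraints that are never tight and filling surplus rows with zeros, we may assume $m=p-k$ and $n=r+k$. Shrinking $Q$ by a scalar only rescales $t$, so we may also assume $\|x\|<1<\|a_j\|$ for all $x\in Q$ and all $j$.

**The design.** The last $k$ columns are the first $k$ coordinate vectors. For $j\le m$ we take unit vectors $\mathbf X_j=(\theta_j,\rho_ja_j)$, with $\theta_j\in\mathbb R^k$ and $\rho_j>0$, such that

$$\mathbf 1^T\theta_j=1-\rho_j,\qquad \rho_j(1-a_j^Tx)<2\ \text{ on } Q. \tag{3}$$

If $k=1$, take $\rho_j=2/(1+\|a_j\|^2)$ and $\theta_j=1-\rho_j$. Then $\mathbf X_j$ has unit norm and (3) holds. Conditions C1)–C2) hold because $0<\theta_j<1$, and the coherence bound is trivial.

If $k\ge2$, take $\rho_j=\epsilon$ small and $\theta_j=(1-\epsilon)\mathbf 1/k+r_j\psi_j$. Here $\psi_j\perp\mathbf 1$ is a unit vector, and $r_j\in(0,1)$ normalizes the column. A uniformly random $\psi_j$ satisfies $\mathbb P(|\psi_j^Tv|>s)\le2e^{-(k-1)s^2/2}$ for each unit vector $v$. By a union bound, the $\psi_j$ can be chosen with all coordinates and all pairwise inner products $O(\sqrt{(\log p)/k})$. For small $\epsilon$, both (3) and the coherence bound follow.

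**Multipliers.** By nondegeneracy, $tw-x(t)=\sum_j\nu_j(t)a_j$ for a unique $\nu(t)\ge0$ supported on the tight constraints. Since $0\in Q$,

$$\|\nu(t)\|\le C_Q\|tw-x(t)\|\le C_Q\,t\|w\| \tag{4}$$

for a constant $C_Q$ depending on $Q$.

Suppose the tight set is $\mathcal J$ and $\nu_j(t)=0$ for some $j\in\mathcal J$. Then $tw$ lies in a fixed affine subspace of dimension $(r-|\mathcal J|)+(|\mathcal J|-1)=r-1$. There are finitely many such subspaces. For almost every $w$, the support of $\nu(t)$ therefore equals the tight set for all but finitely many $t$.

**The path.** Fix $\mathbf W_0$ and write $\mathbf Y=(y,\sigma w)$, where $y=\mathbf 1+O(\sigma)$. For $0<\lambda<\min_iy_i$, put $t=\sigma/\lambda$ and $D_j=\lambda\nu_j(t)/\rho_j$ for $j\le m$. Let the last $k$ coefficients be

$$y-\lambda\mathbf 1-\sum_{j\le m}D_j\theta_j .$$

The sum is $O(\sigma)$ by (4). It vanishes unless $tw\notin Q$, which forces $\lambda=O(\sigma)$. Hence these $k$ coefficients are positive when $\sigma$ is small.

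The residual is $\mathbf R=\lambda(\mathbf 1,x(t))$, so

$$\mathbf X_j^T\mathbf R/\lambda=1-\rho_j\big(1-a_j^Tx(t)\big)\in(-1,1],\qquad j\le m,$$

with value 1 exactly for the tight constraints. Thus (1) holds. The columns with correlation $\pm\lambda$ are linearly independent, so the minimizer is unique.

For $\min_iy_i\le\lambda\le\max_iy_i$, let the last $k$ coefficients be $(y_i-\lambda)_+$ and the others zero. The first $m$ correlations divided by $\lambda$ are $1-\rho_j+O(\sigma)\in(-1,1)$, so this is again the unique minimizer. For larger $\lambda$ the minimizer is zero. The trace on $[m]$ is therefore the tight sequence of $w$. ∎

## Appendix B: Proof of Lemma 3

Put $b=2^\mu$, so that $M=b^2$. Every unit below has at most $M$ pieces. We use three operations.

**R1) Scalar functions.** A continuous function of one quantity with $K$ affine pieces is an affine function plus $K-1$ signed hinges. Grouping hinges of equal sign, $M-1$ at a time, computes it with $O(1+K/M)$ units. Two units suffice if $K\le M$. The maximum or minimum of two quantities costs one unit.

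**R2) Switches.** Let $J,f_0,\dots,f_{M-1}$ be quantities. For sufficiently large $\Omega$,

$$\max_j\{\Omega(2jJ-j^2)+f_j\}-\max_j\{\Omega(2jJ-j^2)\}=f_J$$

at every $\tau\in[0,N]$ for which $J\in\{0,\dots,M-1\}$. This holds because $2jJ-j^2=J^2-(j-J)^2$ and the $f_j$ are bounded. A switch costs two units.

**R3) Quotients.** Suppose a quantity is within $3/8$ of an integer $k\in[0,KR)$, where $K$ and $R$ are positive integers. The $K$ possible values of $\lfloor k/R\rfloor$ correspond to disjoint closed intervals. Hence R1), with at most $2K$ pieces, computes this quotient. Repeating the operation extracts base $b$ digits at a cost of $O(1)$ units per digit.

We first build a *decoder*. Given an integer $k\in[0,N]$, it returns the indicator vector of $\mathcal T^k$ using $O(g)$ units.

**Encoding the steps.** Let $z_k=\sum_{v\in\mathcal T^k}b^{v-1}$. A step changes $z_k$ by $\pm b^{v-1}$. Encode the step by $a=1+\lceil\log q\rceil$ bits: its sign, followed by the binary digits $v_0,\dots,v_{a-2}$ of $v-1$.

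Let these bits act on a register $(z,e)$. The sign bit sets $e$ to $\pm1$. The bit $v_i$ multiplies $e$ by $b^{2^iv_i}$, and the last bit then also adds $e$ to $z$. Together they carry out the step. Each bit acts by an affine map determined by its value and position.

Since $a\le g$ and $a\le2\log q$, the integer $R=\lfloor g\mu/a\rfloor$ satisfies $R\ge g\mu/(4\log q)$. Hence $N<g^2MR$. Cut the walk into blocks of $R$ steps. For each block, store the initial value of $z$ and the bit string of its steps. Pad this string to $g\mu$ bits and regard it as an integer with $g$ digits in base $b$.

**Reading a block.** By R3), compute the decomposition

$$k=((ig+h)M+j)R+r,\qquad 0\le i,h<g,\quad0\le j<M,\quad0\le r<R .$$

By R1), compute all indicators $\mathbb I[i=i']$ and $\mathbb I[h=h']$. This costs $O(g)$ units.

Any real table $F(i,h,j)$ can now be read with $O(g)$ further units. For each $i'$, a switch on $j$ gives

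$$\sum_{h'}F(i',h',j)\,\mathbb I[h=h']=F(i',h,j).$$

A switch on $\mathbb I[i=i']$ chooses between this value and zero, and we sum over $i'$. In this way we read both numbers stored for the block containing $k$.

**Running the block.** Extract the $g$ digits of the bit string by R3), and start the register at $(z_{k-r},0)$. We must execute the first $ra$ bits. From digit $f\in\{0,\dots,g-1\}$, the number of bits to execute is

$$n_f=\min\{\mu,\max\{0,ra-f\mu\}\}.$$

Their combined action is an affine map determined by $f$ and by the integer $\text{digit}_f+b\,n_f<b(\mu+1)\le M$. Two switches apply this map to the register. After all $g$ digits, the register holds $z_k$. Its $q\le g$ digits in base $b$ are the required indicators. This completes the decoder.

**Continuous time.** Let $\phi(\tau)=\mathrm{dist}(\tau,2\mathbb Z)$. The map $Z(x)=\phi(bx)$ sends $[0,1]$ to itself and has $b$ pieces. Its $s$-fold iterate satisfies

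$$Z^{\circ s}(\tau/b^s)=\phi(\tau),\qquad0\le\tau\le b^s. \tag{5}$$

Since $N<g^3M\mu\le b^{5g}$, the function $\phi$ costs $O(g)$ units.

When $\phi(\tau)\le3/4$, digit extraction applied to $\tau/2$ gives the even integer nearest to $\tau$. Feed it to one copy of the decoder, with outputs $e_v$. When $\phi(\tau)\ge1/4$, digit extraction applied to $(\tau-1)/2$ gives the nearest odd integer. Feed it to a second copy, with outputs $e_v'$. Set

$$o_v=\max\{\min(e_v,1-\phi),\ \min(e_v',\phi)\}.$$

Where a copy may be invalid, its term is below $1/4$. Where it is valid, its outputs are the correct zeros and ones. Hence (2) holds, and the total cost is $O(g)$ units. ∎

## Appendix C: Proof of Lemma 4

**Step 1: a stable readout.** Choose $\kappa\in(\frac14,\frac12)$ different from the values of all $o_v$ at $0$, at $N$ and at the breakpoints of all units. Every solution of $o_v(\tau)=\kappa$ in $[0,N]$ is then a crossing with nonzero slope, near which all units are affine. By (2), there is exactly one crossing for each step of the walk. These crossings are distinct and lie in $(\frac14,N-\frac14)$.

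Append the units $u_{d+v}=\max(\kappa,o_v)$. Call the piece $o_v$ *visible*, and let $\mathcal A(\tau)$ be the set of $v$ for which it attains the maximum. Then:

**(P)** $\mathcal A(\tau)$ runs through $\mathcal T$ in order, taking each value on an interval of positive length. It is empty on $[0,\frac14]$ and equals $\mathcal T^N$ on $[N-\frac14,N]$.

Property (P) survives small changes to the constant terms of all pieces. To see this, take a small compact neighbourhood of a crossing. There, each piece of an original unit either coincides with that unit or lies strictly below it. By induction on the units, a small perturbation shifts every original unit by a constant on this neighbourhood. The crossing thus remains a single crossing. Away from the crossings, continuity preserves the strict inequalities.

Now treat $\xi$, $\tau$ and $u\in\mathbb R^{d+q}$ as free coordinates, and impose

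$$u_i\ge\ell_{ij}(\tau,u_1,\dots,u_{i-1})\ \text{ for all } i,j,\qquad\pm\xi\le K\tau,\qquad\tau\le N, \tag{6}$$

where $K=1/\alpha$. Give the visible constraints the labels $1,\dots,q$.

The last three constraints define a triangle, so any linear dependence among tight normals must involve a piece. Such a dependence forces a nontrivial affine relation among the constant terms of the pieces. Only finitely many relations arise from minimal dependent sets. We fix a small perturbation that avoids them all and preserves (P). Write $\bar u(\tau)$ for the values of the units in the perturbed network.

**Step 2: the polytope.** Let $K_0$ bound the magnitudes of the coefficients of $u$ in all pieces. If (6) holds, then $\Delta=u-\bar u(\tau)$ satisfies $\Delta_i\ge-K_0\sum_{h<i}|\Delta_h|$. Therefore

$$\Delta_i\ge|\Delta_i|-2K_0\sum_{h<i}|\Delta_h| .$$

Define weights backwards by $\omega_h=1+2K_0\sum_{i>h}\omega_i$. Multiplying by $\omega_i$ and summing gives $\omega^T\Delta\ge\|\Delta\|_1$.

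Let $\Psi(\tau)=\omega^T\bar u(\tau)$, with Lipschitz constant $K_1$. Add a coordinate $\zeta$ and, for $0<\delta<1/8$, the two constraints

$$\pm\zeta+\omega^Tu\le\Psi(0)+K_1\tau+\delta. \tag{7}$$

Let $P$ be the set defined by (6) and (7), and put

$$\bar\zeta(\tau)=\Psi(0)+K_1\tau+\delta-\Psi(\tau)\in[\delta,\ \delta+2K_1\tau].$$

Every point of $P$ satisfies

$$|\zeta|+\|u-\bar u(\tau)\|_1\le\bar\zeta(\tau). \tag{8}$$

In particular, $P$ is bounded. It contains $(\xi,\tau,\pm\bar\zeta(\tau),\bar u(\tau))$ for every $(\xi,\tau)$ in the triangle.

If $\tau\le2\delta$, then (8) puts $(\tau,u)$ within $O(\delta)$ of $(0,\bar u(0))$. For small $\delta$, no visible constraint is therefore tight on $P\cap\{\tau\le2\delta\}$.

A dependence among tight normals that involves (7) must use both of its constraints with equal coefficients, since $\zeta$ appears nowhere else. This is possible for only finitely many $\delta$. Fix a small $\delta$ outside this finite set.

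There is a point $x^\circ=(0,\delta,0,u^\circ)$ at which all constraints are strict: give each unit in turn a small positive slack. For $0<\eta\le1$, define

$$Q=\Lambda(P-x^\circ),\qquad\Lambda=\mathrm{diag}(1,1,\eta,\eta^2\mathbf I).$$

This polytope is nondegenerate and contains the origin in its interior. It has the stated dimension and number of constraints.

Fix $w=(w_\xi,w_\tau,w_\zeta,w_u)$ such that

$$w_\zeta\ne0,\qquad w_\tau+K|w_\xi|>0. \tag{9}$$

We show that its tight sequence has trace $\mathcal T$ for all sufficiently small $\eta$. Below, $(\xi,\tau,\zeta,u)\in P$ is the point corresponding to the projection $x(t)$, and $s=\mathrm{sign}(w_\zeta)$.

**Step 3: the projection evaluates the network.** Since $\|x(t)\|\le t\|w\|$, we have $\tau\le2\delta$ for $t\le t_0=\delta/\|w\|$.

The point $(\xi,\tau,\zeta,u)$ maximizes over $P$ the linear functional with coefficient vector $G=\Lambda(tw-x(t))$. Its last components are

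$$G_\zeta=\eta(tw_\zeta-\eta\zeta),\qquad G_u=\eta^2\big(tw_u-\eta^2(u-u^\circ)\big).$$

For small $\eta$, we have $sG_\zeta>\|G_u\|_\infty$ simultaneously for all $t\ge t_0$. By (8), replacing $(\zeta,u)$ with $(s\bar\zeta(\tau),\bar u(\tau))$ increases the functional by at least

$$(sG_\zeta-\|G_u\|_\infty)\,(\bar\zeta(\tau)-s\zeta).$$

Optimality forces $\zeta=s\bar\zeta(\tau)$, and (8) then gives $u=\bar u(\tau)$.

Hence the set of tight visible constraints is $\mathcal A(\tau)$ whenever $\tau>2\delta$. At such times,

$$x(t)=(\xi,\ \tau-\delta,\ \eta\gamma(\tau)),\qquad\gamma(\tau)=\big(s\bar\zeta(\tau),\ \eta(\bar u(\tau)-u^\circ)\big).$$

The values and slopes of $\gamma$ are bounded uniformly in $\eta$.

**Step 4: $\tau$ cannot decrease above $2\delta$.** Suppose that $\dot\tau<0$ on an interval of $t$ where $\tau>2\delta$. Shrink the interval so that $x(t)$ is affine, $\tau<N$, and $\gamma$ is affine near the values of $\tau$. We may also assume that $K\tau-|\xi|$ is either positive throughout or zero throughout. In these two cases put, respectively,

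$$v=(0,1,\eta\gamma'),\qquad v=(K\,\mathrm{sign}(\xi),1,\eta\gamma').$$

Both $v$ and $-v$ are feasible directions at $x(t)$, so $v^Tx(t)=t\,v^Tw$. In both cases $v^T\dot x=\dot\tau\|v\|^2$. Differentiating therefore gives

$$t\,\dot\tau\,\|v\|^2=t\,v^Tw=v^Tx(t)\ge\tau-\delta-O(\eta^2)>0$$

for small $\eta$, a contradiction.

**Step 5: the walk is completed.** Take $x'\in Q$ corresponding to a point of $P$ with $\tau=N$ and $\xi=KN\,\mathrm{sign}(w_\xi)$. The projection inequality $(tw-x(t))^T(x'-x(t))\le0$ gives

$$(w_\tau+K|w_\xi|)(N-\tau)-O(\eta)\le w^T(x'-x(t))\le O(1/t).$$

By (9), we have $\tau>N-\frac14$ for small $\eta$ and large $t$.

Thus $\tau$ starts at $\delta$, moves continuously, never decreases once it exceeds $2\delta$, and eventually exceeds $N-\frac14$. Steps 2 and 3, together with (P), show that the trace is exactly $\mathcal T$.

A standard Gaussian $w$ satisfies (9) with probability $1-\pi^{-1}\arctan(1/K)>1-\alpha$. By Fatou's lemma, some fixed $\eta>0$ gives the trace $\mathcal T$ with probability at least $1-\alpha$. ∎

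## Appendix D: Proof of the Upper Bound in Theorem 2

We use the following bound of Warren type [16, Theorem 6.2.1]. If $m\ge v\ge2$, then $m$ real polynomials of degree at most $D$ in $v$ variables have at most $(50Dm/v)^v$ sign patterns in $\{-,0,+\}^m$.

Fix $\mathcal S$ with $|\mathcal S|\le n$ and a sign vector $s$ on $\mathcal S$. Put

$$\Delta=\det(\mathbf X_{\mathcal S}^T\mathbf X_{\mathcal S}),\qquad\beta(\lambda)=\mathrm{adj}(\mathbf X_{\mathcal S}^T\mathbf X_{\mathcal S})(\mathbf X_{\mathcal S}^T\mathbf Y-\lambda s),$$

with $\Delta=1$ for the empty set. By (1) and Lemma 1, a regular pair has signed support $(\mathcal S,s)$ at $\lambda$ exactly when

$$\Delta>0,\qquad s_i\beta_i(\lambda)>0\ \ (i\in\mathcal S),\qquad\lambda\Delta\pm\mathbf X_j^T\big(\Delta\mathbf Y-\mathbf X_{\mathcal S}\beta(\lambda)\big)\ge0\ \ (j\notin\mathcal S).$$

Each expression has the form $f+\lambda g$, where $f$ and $g$ are polynomials of degree at most $2n+2$ in $(\mathbf X,\mathbf Y)$. Over all $(\mathcal S,s)$, there are at most $E=(2p+1)(2ep/n)^n$ expressions.

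Consider the signs of all $f$, all $g$, and all cross terms $fg'-f'g$ for pairs of expressions. They determine the order of the positive roots in $\lambda$ and the sign of every expression between those roots. Hence they determine the support sequence. These are at most $3E^2$ polynomials of degree at most $4n+4$ in $n(p+1)$ variables. Therefore

$$\log\mathrm{Seq}(n,p)\le n(p+1)\log\big(150(4n+4)E^2\big)\le CH(n,p).\qquad∎$$

## Appendix E: Proof of Theorem 3

**Upper bound.** We use the correspondence between supports and faces, as in [6]. Let $\mathcal P=\mathrm{conv}\{\pm\mathbf X_j\}$ and suppose $\hat{\mathbf B}_\lambda\ne0$. By (1), the point $\mathbf X\hat{\mathbf B}_\lambda/\|\hat{\mathbf B}_\lambda\|_1$ lies in the relative interior of a proper face $F$ of $\mathcal P$. It is therefore a convex combination, with positive weights, of all signed columns in $F$. Rescaling this combination gives a coefficient vector with the same fit and $l_1$ norm as $\hat{\mathbf B}_\lambda$. By uniqueness the two vectors coincide, so $F$ determines the signed support. Lemma 1 now bounds $N_{knots}$ by the number of proper faces of $\mathcal P$.

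The upper bound theorem [17] states that a polytope of dimension $r$ with $v$ vertices has no more faces of any dimension than the corresponding cyclic polytope. The latter is simplicial and has at most $2\binom{v}{\lfloor r/2\rfloor}$ facets. Since $r\le n$ and $v\le2p$,

$$N_{knots}\le2^{n+1}\binom{2p}{\lfloor n/2\rfloor}\le2(16ep/n)^{n/2}.$$

**Lower bound.** Put $b=\lfloor p/n\rfloor\ge2$, $s=\lfloor(n-5)/2\rfloor$ and $N=b^s$. Identity (5) holds for every integer $b\ge2$. With R1), it computes $\phi$ on $[0,N]$ using at most $2s$ units and $2sb$ pieces. The output $o_1=\phi$ satisfies (2) for the walk $\emptyset,\{1\},\emptyset,\{1\},\dots$ with $N$ steps.

Lemmas 4 and 2, with $q=k_{row}=1$, require $n\ge2s+5$ and $p\ge2sb+8$. The first holds by the choice of $s$. The second holds because $2sb+8\le(n-5)b+8\le nb\le p$. Fatou's lemma completes the proof. ∎
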